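# Mind the square: a shorter proof of the GAP SAFE sphere for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GAP SAFE theorem of Fercoq, Gramfort and Salmon locates the dual solution of the Lasso in a ball computed from a duality gap. The simplest earlier proof we know combines weak duality, strong concavity of the dual objective, and a variational inequality on the dual feasible set. We show that the last two ingredients can be dropped. The square that is discarded when proving weak duality, evaluated at a primal solution, is exactly the squared distance to be bounded. Our proof starts from the definitions, gives the radius of the original statement, and establishes on the way the optimality conditions needed for screening. It also shows that the ball contains the rescaled residuals of all later iterates of any descent method.

## 1 Introduction

Lasso solutions (Tibshirani, 1996) are typically sparse, so a solver can spend much of its time on coefficients that end up being zero. *Safe rules*, initiated by El Ghaoui et al. (2012), certify such zeros in advance from a region known to contain the dual solution. The main theorem of Fercoq et al. (2015, Theorem 2) builds such a region, the *GAP SAFE sphere*, from any primal point and any dual feasible point. The sphere shrinks to a point as the solver converges.

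The original proof is geometric. It confines the dual solution to an annulus and studies a segment tangent to the inner ball. Later work has followed two directions.

- The first replaces geometry with convex analysis. Ndiaye et al. (2015, Section 2.6; 2017, Theorem 6) derive the sphere from strong concavity of the dual objective, first-order optimality of the dual solution, and weak duality. This is the simplest proof we know, and it remains in use (see Saoud, 2026, Lemma 4.1).
- The second constructs a smaller safe region and checks that it lies in the sphere. Yamada & Yamada (2021) and Tran et al. (2022) use a dome. Tran et al. (2025) use the RYU ball, obtained from two applications of a refined Fenchel–Young inequality. Their argument is the closest to ours (see Remark 2). In a related vein, Herzet et al. (2022) recover a variant of the sphere test without a safe region.

Our contributions are 1) a proof of the theorem from one completed square and the minimality of a primal solution, and 2) a consequence of this proof for the iterates of coordinate descent.

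Section 2 recalls the sphere and what its earlier proofs require. Section 3 gives the new proof, which uses no result from the literature, followed by its consequences.

### 1.1 Model and notation

Fix $y\in\mathbb R^n$, $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ and $\lambda>0$. We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball, $e_j$ for the $j$-th basis vector of $\mathbb R^p$, and $(t)_+=\max(t,0)$.

A primal solution $\hat\beta$ is a minimizer of

$$P(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 . \tag{1}$$

One exists because $P$ is continuous and coercive. The dual solution $\hat\theta$ is the maximizer of

$$D(\theta)=\tfrac12\|y\|^2-\tfrac{\lambda^2}{2}\|\theta-y/\lambda\|^2=\lambda\theta^\top y-\tfrac{\lambda^2}{2}\|\theta\|^2 \tag{2}$$

over $\Delta_X=\{\theta\in\mathbb R^n: |x_j^\top\theta|\le1\text{ for all }j\}$. The duality gap is $G(\beta,\theta)=P(\beta)-D(\theta)$.

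### 1.2 The KKT conditions

To turn information on $\hat\theta$ into information on $\hat\beta$, one needs the Karush–Kuhn–Tucker (KKT) conditions

$$\hat\theta=\frac{y-X\hat\beta}{\lambda},\qquad x_j^\top\hat\theta=\operatorname{sign}(\hat\beta_j)\ \text{ whenever }\hat\beta_j\ne0 . \tag{3}$$

We do not assume them. They are obtained within the proof of Theorem 1, together with strong duality and the existence and uniqueness of $\hat\theta$.

## 2 Safe spheres

### 2.1 Sphere tests

A set $\mathcal C$ is *safe* if it contains $\hat\theta$. Put $\mu_{\mathcal C}(x_j)=\sup_{\theta\in\mathcal C}|x_j^\top\theta|$. By (3), if $\mathcal C$ is safe and $\mu_{\mathcal C}(x_j)<1$, then $\hat\beta_j=0$ for every primal solution. For a safe ball $B(c,r)$, this test reads

$$|x_j^\top c|+r\|x_j\|<1 . \tag{4}$$

Fercoq et al. (2015) define their ball through the two radii of an annulus:

$$R_{\rm out}(\theta)=\|\theta-y/\lambda\|,\qquad R_{\rm in}(\beta)=\tfrac1\lambda\big(\|y\|^2-\|y-X\beta\|^2-2\lambda\|\beta\|_1\big)_+^{1/2}.$$

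The ball has center $\theta$ and squared radius $\tilde r(\beta,\theta)^2=R_{\rm out}(\theta)^2-R_{\rm in}(\beta)^2$. Since $\frac{\lambda^2}2R_{\rm out}(\theta)^2=P(0)-D(\theta)$ and $\frac{\lambda^2}2R_{\rm in}(\beta)^2=(P(0)-P(\beta))_+$, this definition can be rewritten as

$$\tfrac{\lambda^2}{2}\,\tilde r(\beta,\theta)^2=\min\{P(\beta),P(0)\}-D(\theta). \tag{5}$$

In particular, $\tilde r(\beta,\theta)$ is at most the usual radius $r(\beta,\theta)=\sqrt{2G(\beta,\theta)}/\lambda$.

### 2.2 Earlier proofs

Specialized to the Lasso, the proof of Ndiaye et al. (2015) combines three facts.

1. Strong concavity: $D(\theta)\le D(\hat\theta)+\nabla D(\hat\theta)^\top(\theta-\hat\theta)-\frac{\lambda^2}2\|\theta-\hat\theta\|^2$.
2. The variational inequality $\nabla D(\hat\theta)^\top(\theta-\hat\theta)\le0$ for $\theta\in\Delta_X$, which relies on the convexity of $\Delta_X$.
3. Weak duality: $D(\hat\theta)\le P(\beta)$.

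The KKT conditions are then invoked to justify the test (4). The direct proof of the third fact completes a square and discards it. We show that keeping this square makes the first two facts unnecessary. Table 1 compares the approaches.

| Proof | Further steps needed |
|---|---|
| Fercoq et al. (2015) | annulus, convexity of $\Delta_X$, extremal tangent segment |
| Ndiaye et al. (2015, 2017) | strong concavity, variational inequality on $\Delta_X$ |
| Yamada & Yamada (2021), Tran et al. (2022) | a smaller dome and its inclusion in the sphere |
| Tran et al. (2025) | a smaller ball and its inclusion in the sphere |
| Section 3.1 | none |

*Table 1. What the GAP SAFE test requires beyond the computations that prove weak duality and the KKT conditions.*

## 3 New contributions on the GAP SAFE sphere

### 3.1 The safe sphere: keeping the square

**Theorem 1** (Fercoq et al., 2015, Theorem 2). *For every $(\beta,\theta)\in\mathbb R^p\times\Delta_X$,*

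$$\hat\theta\in B\big(\theta,\tilde r(\beta,\theta)\big).$$

*Proof.* For all $\beta$ and $\theta$, expanding the square below and comparing with (1) and (2) gives

$$P(\beta)-D(\theta)=\tfrac12\|y-X\beta-\lambda\theta\|^2+\lambda\sum_{j=1}^p\big(|\beta_j|-\beta_j\,x_j^\top\theta\big). \tag{6}$$

For $\theta\in\Delta_X$, each term of the sum is nonnegative. Let $\hat\beta$ minimize $P$ and put $u=(y-X\hat\beta)/\lambda$. Then

$$\tfrac{\lambda^2}{2}\|u-\theta\|^2\;\le\;P(\hat\beta)-D(\theta)\;\le\;\min\{P(\beta),P(0)\}-D(\theta). \tag{7}$$

By (5), this is the claim with $u$ in place of $\hat\theta$.

To see that $u=\hat\theta$, note that $t=0$ minimizes

$$P(\hat\beta+te_j)=\text{const}-\lambda t\,x_j^\top u+\tfrac{t^2}{2}\|x_j\|^2+\lambda|\hat\beta_j+t| .$$

The one-sided derivatives at $0$ give $x_j^\top u=\operatorname{sign}(\hat\beta_j)$ if $\hat\beta_j\neq0$, and $|x_j^\top u|\le1$ otherwise. Thus $u\in\Delta_X$, and every term on the right of (6) vanishes at $(\hat\beta,u)$, so that $P(\hat\beta)=D(u)$. The first inequality in (7) now says that $u$ is the unique maximizer of $D$ on $\Delta_X$. ∎

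**Remark 1.** The second paragraph is just the standard verification of (3). In the usual setting, where (3) is recalled beforehand, the proof is the single line (7), read off from (6).

The proof of Ndiaye et al. is already short, so we state the saving precisely. For the inclusion alone, their facts 1 and 2 are replaced by the verification of (3), which involves only functions of one real variable. For the screening test, which needs (3) in either approach, facts 1 and 2 are removed and nothing replaces them.

**Remark 2.** Identity (6) is not new. It is the classical splitting of a duality gap into two Fenchel–Young terms (see, e.g., Aubin-Frankowski & de Castro, 2026, Theorem 1), in the spirit of Prager & Synge (1947). The resulting bound $G(\beta,\theta)\ge\frac12\|y-X\beta-\lambda\theta\|^2$ is the Lasso form of the refined inequality that Tran et al. (2025) apply twice. Indeed, adding this bound at $(\hat\beta,\theta)$ and at $(\beta,\hat\theta)$, then using strong duality and the parallelogram law, gives their ball. Our observation is that the evaluation at $(\hat\beta,\theta)$ alone gives Theorem 1, including the positive part in $R_{\rm in}$. There is then no auxiliary region to construct and no inclusion to check.

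### 3.2 GAP SAFE spheres: later iterates for free

The chain (7) uses $\hat\beta$ only through a comparison of objective values. It therefore applies to points that are not optimal.

**Proposition 1.** *Let $(\beta,\theta)\in\mathbb R^p\times\Delta_X$ and $\mathcal C=B(\theta,r(\beta,\theta))$. If $P(\beta')\le P(\beta)$, then $(y-X\beta')/\lambda\in\mathcal C$. If moreover $\mu_{\mathcal C}(x_j)<1$ and $\beta'$ minimizes $P$ along coordinate $j$, then $\beta'_j=0$.*

*Proof.* Put $u'=(y-X\beta')/\lambda$. By (6),

$$\tfrac{\lambda^2}2\|u'-\theta\|^2\le G(\beta',\theta)\le G(\beta,\theta),$$

so $u'\in\mathcal C$. Under the further assumptions, $|x_j^\top u'|<1$. If $\beta'_j$ were nonzero, differentiating along coordinate $j$ would give $|x_j^\top u'|=1$, a contradiction. ∎

**Remark 3.** Suppose a variable passes the GAP SAFE sphere test at some iterate of exact coordinate descent. By Proposition 1, the algorithm run *without* screening sets it to zero at its next visit and keeps it there. Other certificates of zero updates are given by Johnson & Guestrin (2017) for coordinate descent and by Saoud (2026) for primal–dual dynamics.

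### 3.3 Finite identification

For completeness, we recover the convergence of the spheres and the finite identification property (Fercoq et al., 2015, Proposition 2 and Theorem 1). The arguments follow that paper and Ndiaye et al. (2020), and we claim no novelty for them. Let $\mathcal E=\{j:|x_j^\top\hat\theta|=1\}$ be the equicorrelation set.

**Proposition 2.**

*(i) If $(\mathcal C_k)$ are safe sets whose diameters tend to zero, then $\{j:\mu_{\mathcal C_k}(x_j)\ge1\}=\mathcal E$ for all large $k$.*

*(ii) Suppose $P(\beta_k)\to P(\hat\beta)$. Let $\rho_k=y-X\beta_k$, and let $\theta_k$ maximize $D$ on $\Delta_X\cap\operatorname{Span}(\rho_k)$. Then $r(\beta_k,\theta_k)\to0$, so (i) applies to the GAP SAFE spheres.*

*Proof.* (i) Since $\hat\theta\in\mathcal C_k$,

$$|x_j^\top\hat\theta|\le\mu_{\mathcal C_k}(x_j)\le|x_j^\top\hat\theta|+\|x_j\|\operatorname{diam}\mathcal C_k .$$

The left side equals $1$ for $j\in\mathcal E$. For each of the finitely many other indices, the right side is eventually less than $1$.

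(ii) By (6) and $D(\hat\theta)=P(\hat\beta)$,

$$\tfrac12\|\rho_k-\lambda\hat\theta\|^2\le P(\beta_k)-P(\hat\beta)\to0 .$$

Since $\|X^\top\hat\theta\|_\infty\le1$, the feasible points $\theta'_k=\rho_k/\max(\lambda,\|X^\top\rho_k\|_\infty)$ tend to $\hat\theta$. By the choice of $\theta_k$, we get $0\le G(\beta_k,\theta_k)\le P(\beta_k)-D(\theta'_k)\to0$. ∎

## 4 Conclusion

The GAP SAFE theorem follows from the computation that proves weak duality, provided the square is kept and evaluated at a primal solution. Neither the geometry of the dual feasible set nor a separate strong concavity argument is needed. Since the bound only compares objective values, the same sphere also contains the rescaled residuals of all later iterates of a descent method.
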